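# Understanding the Adversarial Distribution Shift: $\ell_2$ Adversarial Training of Deep Shared-Feature Residual Networks Turns Attacks into Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Where do the adversarial examples of an adversarially trained network lie? For a Gaussian likelihood model, Xiao et al. (2022) showed that adversarial training inflates the small eigenvalues of the data covariance, and concluded that it concentrates on off-manifold directions. We prove that the shift has the opposite direction for two broad classes of nonconvex networks. We consider $\ell_2$ attacks that satisfy their first-order optimality condition, and weight each example by its Lagrange multiplier. These weights are uniform for the penalized attack.

For any network that reads its input through a dense layer, the second moments of the adversarial examples and of the perturbations sum to at most that of the data. This holds along every SGD run, up to explicit initialization and step-size terms. Our main result concerns networks that begin with residual blocks sharing fixed random features, followed by any smooth Lipschitz head. They are trained by SGD with exact attacks on any compactly supported distribution. In a limit of small weight decay, large depth and width, long training and small steps, and provided the mean weight does not vanish, every limiting law satisfies
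$$\mathbb E[\,x\mid x_{adv}\,]=x_{adv}.$$
Thus adversarial examples are denoised data, whether or not training finds a good minimizer. For the penalized attack, every compactly supported law with this property occurs for some labels and head. On a data manifold of reach $\tau$, limiting attacks of size $\varepsilon<\tau$ leave the manifold by at most $\tau-\sqrt{\tau^2-\varepsilon^2}$, which is sharp. Finally, we trace the inflation in likelihood models to their log-determinant term.

## 1 Introduction

Small perturbations of the input can change the prediction of a deep network (Szegedy et al., 2013). A common explanation is that they move the input off the data manifold, into a region that training has not constrained. For standard training this explanation has both experimental and theoretical support (Stutz et al., 2019; Shamir et al., 2021; Melamed et al., 2023).

For adversarial training (Madry et al., 2018) the evidence conflicts. Xiao et al. (2022) studied the *adversarial distribution shift*, the difference between the law of the data and the law of the adversarial examples of the trained model. In a Gaussian model they found that the smallest eigenvalues are amplified the most. They inferred that adversarial training spends its effort off the manifold, and that on-manifold attacks remain strong for this reason. Yet the gradients of adversarially trained networks are observed to point along the manifold (Tsipras et al., 2019; Kim et al., 2019; Bordt et al., 2022). This leads to our question:

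> *What distribution shift does adversarial training produce in a deep nonconvex network, on arbitrary data?*

The obstacle is that we cannot describe the trained network, and cannot assume that it is close to optimal.

**Our approach.** The first layers of a network can deform the input space. At an optimal $\ell_2$ attack, the input gradient of the loss is a multiple of the perturbation. Hence the derivative of the loss along a deformation $v$ is the weighted correlation between the perturbation and $v(x_{adv})$. If training makes these derivatives small, it constrains the attack, whatever the later layers do.

A dense first layer supplies linear deformations and gives a law for second moments. For nonlinear deformations we use residual blocks. The difficulty is that their gradients see the data only after it has been deformed. An approximate conservation law across layers carries this information back to the input.

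**Table 1.** Main results. The attack is $\ell_2$, $z$ is the adversarial example, and expectations are weighted as in Sec. 3.

| Model | Training | Distribution shift |
|---|---|---|
| Dense first layer, arbitrary later layers | Any SGD run; any critical point | Second moments shrink, up to explicit errors for SGD (Thm. 4.1) |
| Deep shared-feature residual blocks, then a head | Approximate critical points; small-step SGD | $\mathbb E[x\mid z]=z$ in the limit (Thms. 5.1–5.3), with a converse (Thm. 5.4) |
| Likelihood with an affine first layer | Critical points, penalized attack | Small eigenvalues grow (Thm. 6.1) |

Our contributions are the following.

- We characterize the limiting adversarial distribution shift of deep shared-feature residual networks. The limits are martingale couplings, and for the penalized attack every compactly supported martingale coupling occurs. The underlying estimate is nonasymptotic and has no explicit dependence on dimension.
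- We prove the second-moment form of this law along SGD for every architecture with a dense first layer.
- We deduce that the limiting attacks, and the loss gradients at them, are nearly tangent to a curved data manifold when the budget is small compared with its reach.
- We show that the Gaussian closed form of Xiao et al. bounds the shift for all likelihood models with an affine first layer, and we identify the term that reverses its direction.

## 2 Related Work

**On-manifold and off-manifold attacks.** Xiao et al. (2022) extended the Gaussian computation of Ilyas et al. (2019) to generative and eigenspace attacks. Zhang et al. (2022) decomposed the adversarial risk of a given classifier into in-manifold, normal and mixed terms. Melamed et al. (2023) proved that standard training of two-layer networks leaves large gradients orthogonal to a data subspace.

**Geometry of adversarial training.** Kim et al. (2019) conjectured that adversarial training removes the tilt of the decision boundary along directions of low variance. Srinivas et al. (2023) hypothesized that robust models are relatively insensitive off the manifold, with evidence from linear models, Bayes classifiers and experiments. Chalasani et al. (2020) and Sabelli (2026) analyze adversarial training of linear predictors. For optimal classifiers among all measurable ones, optimal transport describes optimal attacks through midpoints and barycenters (Bhagoji et al., 2019; Pydi and Jog, 2020; García Trillos et al., 2023). That description is the closest precedent for our law. It rests on global optimality, which we do not assume.

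**Conservation laws.** The proof of Thm. 4.1(a) is an energy argument in the style of Hassibi et al. (1996) and of the balance identities of Du et al. (2018). Part (b) combines the optimality condition of the attack with the critical-point identity of Boix-Adserà et al. (2025). Our residual architecture is that of Owhadi (2020) and Barboni et al. (2022). Owhadi showed that a Hamiltonian is nearly conserved across layers at minimizers; see also Jacot and Kaiser (2024). We use this idea and prove a quantitative version at approximate critical points. The relation $\mathbb E[x\mid z]=z$ is the self-consistency property of principal curves (Hastie and Stuetzle, 1989).

## 3 Adversarial Attacks and Their Distribution

**Attacks.** Let $\ell(z,y)$ be the loss of a network on input $z\in\mathbb R^d$ with label $y$, continuously differentiable in $z$. We write $|\cdot|$ for the Euclidean norm. An attack maps a clean pair $(x,y)$ to $z=x+\delta$, possibly at random. We consider two inner problems.

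- **(P) Penalty.** Maximize $\ell(x+\delta,y)-\frac L2|\delta|^2$, as in Sinha et al. (2018) and the analysis of Xiao et al.
- **(B) Budget.** Maximize $\ell(x+\delta,y)$ over $|\delta|\le r$, where $r\in(0,\varepsilon]$ is fixed or drawn independently.

Every local maximizer of either problem satisfies
$$\nabla_z\ell(z,y)=w\,\delta,\qquad w\ge0. \tag{3.1}$$
Here $w=L$ for (P) and $w=|\nabla_z\ell(z,y)|/r$ for (B).

**The weighted law.** When $0<\mathbb Ew<\infty$, put $\mathbb E_w[\,\cdot\,]=\mathbb E[w\,\cdot\,]/\mathbb Ew$, and define $\mathbb P_w$ and $\mathrm{Cov}_w$ accordingly. For (P) this is the ordinary law. For (B), the weights measure how much each attack contributes to the excess risk.

**Lemma 3.1 (Weights and excess risk).** *Use global maximizers in (B), with $r^2$ uniform on $[0,\varepsilon^2]$. Let $\mathcal L$ be the clean risk and $\mathcal L_\varepsilon$ the adversarial risk at budget $\varepsilon$, both finite. For a closed set $K$ containing the data, let $\mathcal L_{\varepsilon,K}$ be the adversarial risk when $z$ must also lie in $K$. Then $\mathbb Ew=2(\mathcal L_\varepsilon-\mathcal L)/\varepsilon^2$. If this is positive, then*
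$$\frac{\mathcal L_\varepsilon-\mathcal L_{\varepsilon,K}}{\mathcal L_\varepsilon-\mathcal L}\le\mathbb P_w(z\notin K).$$

All proofs are in Appendix A.

## 4 Warm-up: The Covariance Shift

Suppose that the loss depends on $z$ and on the first-layer matrix $W$ only through $Wz$. Let $g$ be the gradient of the loss with respect to $Wz$. Then $\nabla_z\ell=W^Tg$ and $\nabla_W\ell=gz^T$. Consider the update
$$W_{t+1}=c_t\big(W_t-\eta\,\widehat{\mathbb E}_t[gz^T]\big),\qquad 0\le c_t\le1,$$
where $\widehat{\mathbb E}_t$ averages over the minibatch at step $t$. The factor $c_t$ allows weight decay. The data sequence and the updates of all other parameters are arbitrary. Put $\overline{\mathbb E}=\frac1T\sum_{t<T}\widehat{\mathbb E}_t$.

**Theorem 4.1 (Covariance shift).**

*(a) Let $\Gamma^2=\max_{t<T}\widehat{\mathbb E}_t|g|^2$. For any attacks and any weights $w\ge0$, put $e=\nabla_z\ell-w\delta$, so that $e=0$ under (3.1). Then*
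$$\overline{\mathbb E}[w\,\delta\delta^T]+\overline{\mathbb E}[(w-\eta\Gamma^2)\,zz^T]\preceq\overline{\mathbb E}[w\,xx^T]+\frac{W_0^TW_0}{\eta T}-\overline{\mathbb E}[ez^T+ze^T].$$

*(b) Suppose that (3.1) holds and the weighted second moments are finite. Suppose also that $\mathbb E[gz^T]+\beta W=0$ and $\mathbb Eg=0$. These are the critical-point equations for $W$ with weight decay $\beta\ge0$ and for an unpenalized bias. Then*
$$\mathrm{Cov}_w(x)=\mathrm{Cov}_w(z)+\mathrm{Cov}_w(\delta)+\frac{2\beta}{\mathbb Ew}W^TW.$$

By (b), the attack increases no eigenvalue of the weighted covariance. In each direction, the variance of the perturbation is at most that of the data.

**Data in a subspace.** Let $P$ project onto the orthogonal complement of a subspace containing the data. For attack (P) with $\eta\Gamma^2\le L$, part (a) gives
$$\sum_{t<T}\widehat{\mathbb E}_t|P\delta|^2\le\frac{\|W_0P\|_F^2}{\eta L}.$$
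The total off-manifold energy of the attacks is bounded independently of the length of training, even without weight decay.

**Take-away message.** With a dense first layer, $\ell_2$ adversarial training cannot keep concentrating on directions in which the data does not vary. Covariances cannot detect a curved manifold, however. For that we need the full law.

## 5 Theoretical Analysis: Deep Residual Networks

### 5.1 Theoretical Model Setup

**Network.** The network consists of $N$ residual blocks, called the stem, followed by a head with parameters $\omega$:
$$h_0=z,\qquad h_{l+1}=h_l+\frac1{\sqrt N}\,v_l(h_l),\qquad \ell_\theta(z,y)=\ell^{head}_\omega(h_N,y).$$
The parameters are $\theta=(v_0,\dots,v_{N-1},\omega)$. Each $v_l$ belongs to the same Hilbert space $\mathcal H$ of $C^2$ vector fields on $\mathbb R^d$. We assume that, for all $v\in\mathcal H$ and $h,a\in\mathbb R^d$,
$$|v(h)|\le\|v\|,\qquad |Dv(h)a|\le\kappa\|v\||a|,\qquad |D^2v(h)[a,a]|\le\kappa^2\|v\||a|^2. \tag{5.1}$$

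**Random features.** Our main example is $v(h)=A\phi(h)$, with $\|v\|=\|A\|_F$ and
$$\phi(h)=m^{-1/2}\big(\cos(\xi_j\cdot h),\ \sin(\xi_j\cdot h)\big)_{j\le m},\qquad \xi_j\sim\mathcal N(0,\sigma^{-2}I).$$
The features are fixed, and each block trains its own matrix $A$. Condition (5.1) holds with $\kappa^4=\sup_{|a|=1}\frac1m\sum_j(\xi_j\cdot a)^4$, which tends almost surely to $3/\sigma^4$. So $\kappa=2/\sigma$ works for all large $m$. Also, $\phi(h)\cdot\phi(h')$ converges uniformly on compact sets to $k_\sigma(h,h')=e^{-|h-h'|^2/2\sigma^2}$ (Rahimi and Recht, 2007).

### 5.2 Adversarial Distribution Shifts

For weight decay $\beta>0$, define
$$\Delta(b,G,\alpha)=\beta b+\alpha+\frac{3G\kappa b}{\sqrt N}+2\sqrt{G\kappa b\alpha}.$$

**Theorem 5.1 (Approximate critical points).** *Fix a network with any differentiable head, and any law of $(z,y)$. Let*
$$b^2=\sum_l\|v_l\|^2,\qquad G=\max_{l\le N}\mathbb E|\nabla_{h_l}\ell|<\infty,\qquad \alpha^2=\sum_l\big\|\mathbb E[\nabla_{v_l}\ell]+\beta v_l\big\|^2.$$
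*Then $|\mathbb E[\nabla_z\ell\cdot v(z)]|\le\Delta(b,G,\alpha)\|v\|$ for every $v\in\mathcal H$. In particular, under (3.1),*
$$\big|\mathbb E[w\,\delta\cdot v(z)]\big|\le\Delta(b,G,\alpha)\,\|v\|. \tag{5.2}$$

Here $\alpha$ is the size of the gradient that adversarial training applies to the stem. If the loss is nonnegative and the regularized objective is at most $F_0$, then $\beta b\le\sqrt{2\beta F_0}$. For example, at a critical point whose mean backpropagated gradients are at most $G$, the choice $\beta=G\kappa/\sqrt N$ gives $\Delta\le4\sqrt{2F_0G\kappa}\,N^{-1/4}$.

The next theorem shows that training reaches this regime. It assumes neither convergence nor bounded iterates.

**Theorem 5.2 (Adversarial SGD).** *Assume the following.*

1. *The pairs $(x_t,y_t)$ are i.i.d. from a compactly supported law, and $\theta$ is finite-dimensional.*
2. *The head loss is nonnegative and $C^2$ in $(\omega,h)$. It and these derivatives are continuous in $(\omega,h,y)$. For every $R$, it is $\Lambda(R)$-Lipschitz in $h$ when $|\omega|\le R$.*
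3. *The point $z_t$ is a measurably chosen global maximizer of (P) or (B) for the current network.*

*Let $F(\theta)$ be the expected value of the inner problem plus $\frac\beta2|\theta|^2$, and put $F_0=F(\theta_0)$. Fix $S>0$ and run $T$ steps of*
$$\theta_{t+1}=\theta_t-\eta\big(\nabla_\theta\ell_{\theta_t}(z_t,y_t)+\beta\theta_t\big),\qquad\eta=S/T.$$
*Set $b=\sqrt{2F_0/\beta}$, $G=\Lambda(b)e^{\kappa b}$ and $\alpha=\sqrt{F_0/S}$. Then, as $T\to\infty$,*
$$\sup_{\|v\|\le1}\Big|\frac1T\sum_{t<T}w_t\,\delta_t\cdot v(z_t)\Big|\le\Delta(b,G,\alpha)+o(1)\quad\text{in probability.}$$

Initialize the stem at zero. Then $F_0$ is bounded uniformly in $N$, $m$ and $\beta\le1$. We can make $\Delta$ as small as we wish by taking $\beta$ small and then $N$ and $S$ large. The worst-case value of $G$ makes the required $N$ and $S$ at least exponential in $1/\Delta$. Thm. 5.1 gives polynomial bounds when the backpropagated gradients stay bounded.

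To interpret (5.2), let $\|\cdot\|_\sigma$ be the norm on vector fields whose coordinates lie in the reproducing kernel Hilbert space (RKHS) of $k_\sigma$. Define the **denoising error**
$$\mathcal E=\sup_{\|v\|_\sigma\le1}\mathbb E_w[(z-x)\cdot v(z)].$$

**Theorem 5.3 (Adversarial examples are denoised data).** *Let $x$ range over a fixed compact set, and let $\mathbb E_w|\delta|<\infty$.*

*(a) Suppose that (5.2) holds with constant $\Delta$ for the random features, and that $|\phi(z)\cdot\phi(z')-k_\sigma(z,z')|\le\zeta$ on the support of $z$. Then*
$$\mathcal E\le\frac{\Delta}{\mathbb Ew}+\sqrt\zeta\;\mathbb E_w|\delta|.$$

*(b) For every center $c\in\mathbb R^d$,*
$$\Big\|\mathbb E_w\Big[k_\sigma(z,c)\big((x-c)(x-c)^T-(z-c)(z-c)^T-\delta\delta^T\big)\Big]\Big\|_{op}\le2\sigma\mathcal E.$$

*(c) Along any sequence with $\mathcal E\to0$, every weak limit of the weighted laws of $(x,z)$ satisfies*
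$$\mathbb E[x\mid z]=z. \tag{5.3}$$

Apply this to the empirical law of the examples generated in Thm. 5.2. Take $\beta$ small, then $N$ and $S$ large, then $m$ large, and finally $T$ large. The attacks lie, with probability tending to one, in a compact set that does not depend on $m$. Hence $\mathcal E\to0$ in probability for (P). The same holds for (B) as long as the mean weight stays bounded away from zero. With the random radius of Lemma 3.1, a vanishing expected weight means a vanishing excess risk.

A law satisfying (5.3) is called a martingale coupling: the clean input is its adversarial example plus conditionally centered noise. Jensen's inequality gives $\mathbb E\Psi(z)\le\mathbb E\Psi(x)$ for every convex $\Psi$. In particular, under any log-concave density model, the limiting adversarial examples have average log-likelihood at least that of the clean data.

No further restriction holds for all labels and heads.

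**Theorem 5.4 (Converse).** *Let $(x,z)$ have a compactly supported law satisfying (5.3), and let $L>0$. Define regression labels $y=2x-z$. There is a head without parameters, satisfying the assumptions of Thm. 5.2, with the following properties under (P) for all $N$, $\mathcal H$ and $\beta$:*

- *The zero stem is a global minimizer, and its unique optimal attack sends $(x,y)$ to $z$.*
- *SGD started there generates examples whose empirical law converges weakly, in probability, to the law of $(x,z)$ as $T\to\infty$ with $S$ fixed.*

### 5.3 Curved Data Manifolds

Let the data lie on a smooth compact submanifold $\mathcal M\subset\mathbb R^d$ without boundary, with reach at least $\tau$. Write $P_c$ for the projection onto its normal space at $c$.

**Theorem 5.5 (Attacks are nearly tangent).** *Suppose that $|\delta|\le\varepsilon<\tau$.*

*(a) Take $\sigma=\varepsilon$. Let $\mathcal C$ be a maximal $\varepsilon$-separated subset of $\mathcal M$, and put $Q=\sup_{x\in\mathcal M}\sum_{c\in\mathcal C}e^{-|x-c|^2/8\varepsilon^2}$. For an absolute constant $C$,*
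$$\mathbb E_w\big[\mathrm{dist}(z,\mathcal M)^2+|P_x\delta|^2\big]\le C\Big(Q\,\frac{\varepsilon^4}{\tau^2}+\varepsilon d\,|\mathcal C|\,\mathcal E\Big).$$

*(b) Let $s_*=\tau-\sqrt{\tau^2-\varepsilon^2}$. For every $\gamma>0$ there is $C'=C'(\mathcal M,\tau,\varepsilon,\sigma,\gamma)$ such that*
$$\mathbb E_w\big[(\mathrm{dist}(z,\mathcal M)-s_*)_+^2\big]\le\gamma+C'\mathcal E.$$
*The value $s_*$ cannot be decreased.*

The constant $Q$ is bounded in terms of the doubling dimension of $\mathcal M$. The ambient dimension enters (a) only linearly, in the term that training makes small.

For a fixed budget, $\delta/\varepsilon$ is the direction of $\nabla_z\ell$ whenever $w>0$. So, as $\mathcal E\to0$, the loss gradient at the adversarial example makes a root-mean-square angle $O(\sqrt Q\,\varepsilon/\tau)$ with the tangent space. This proves, for our architecture, a form of the gradient alignment observed by Kim et al. and Bordt et al. For the random budget of Lemma 3.1, part (b) also shows that the share of the excess risk that requires leaving any fixed tube wider than $s_*$ tends to zero with $\mathcal E$.

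**Take-away message.** In these networks, adversarial training ends up training on nearly on-manifold examples without being given the manifold. The strength of on-manifold attacks after training is therefore not evidence that training ignored them.

## 6 Further Analysis: When Small Eigenvalues Grow

**Likelihood models.** Consider a loss of the form
$$\ell(z)=\ell_0(Wz+a)-\log|\det W|,$$
with $W$ invertible and $\ell_0$ differentiable. This covers the Gaussian negative log-likelihood and every normalizing flow with an affine first layer.

**Theorem 6.1 (Shift of likelihood models).** *Use attack (P). Suppose that $x$ and $z$ have finite second moments and that the expected gradients in $W$ and $a$ vanish. Then*
$$\mathrm{Cov}(z)+\mathrm{Cov}(\delta)=\mathrm{Cov}(x)+\tfrac2LI.$$
*Define*
$$s_\pm(\lambda)=\frac\lambda2+\frac1L\pm\sqrt{\frac{\lambda^2}4+\frac\lambda L}.$$
*With eigenvalues in decreasing order, $\lambda_i(\mathrm{Cov}(z))\le s_+(\lambda_i(\mathrm{Cov}(x)))$ for all $i$. Also, $\mathrm{Var}(u\cdot z)\ge s_-(\mathrm{Var}(u\cdot x))$ for every unit vector $u$.*

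The function $s_+$ is the closed form in Theorem 5.4 of Xiao et al. Their Gaussian solution is thus extremal among all these models and data laws. Since $s_-(0)=1/L$, directions of very small variance are always inflated. The term $2I/L$, which is absent from Thm. 4.1(b), comes from differentiating the log-determinant.

**Other norms.** The Euclidean norm matters. Take the $d\ge3$ points $e_1,\dots,e_d$ as equiprobable classes, with identity logits, cross-entropy loss and an $\ell_\infty$ budget of $1/2$.

The loss for class $i$ is strictly decreasing in $z_i$ and strictly increasing in the other coordinates. So the unique optimal attack is $z=(\frac12,\dots,\frac12)$, with loss $\log d$. Every classifier has average loss at least $\log d$ at this common point, so the network is globally optimal. Yet a fraction $(1-2/d)^2$ of $|\delta|^2$ is normal to the hyperplane containing the data.

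The spectra measured by Xiao et al. use the customary $\ell_\infty$ budgets and convolutional networks. They do not conflict with our theorems.

## 7 Conclusion

We showed that $\ell_2$ adversarial training contracts the weighted data distribution. With a dense first layer it contracts second moments. With a deep shared-feature residual stem, the adversarial examples become conditional means of the data in the limit. Neither result needs global optimality, and neither implies that the trained network is robust. It remains open to treat blocks that train separate features, and to bound the required depth polynomially without assuming bounded backpropagated gradients.

## A Proofs of the Theorems

We repeatedly use the identity
$$\delta z^T+z\delta^T=\delta\delta^T+zz^T-xx^T, \tag{A.1}$$
which follows from $x=z-\delta$. It remains true when $x$ and $z$ are translated by the same vector.

### A.1 Proof of Lemma 3.1

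Fix $(x,y)$ and let $V(r)=\max_{|\delta|\le r}\ell(x+\delta,y)$. This function is nondecreasing and Lipschitz on $[0,\varepsilon]$.

If $\delta$ is a maximizer at radius $r$, then $V(s)\ge\ell(x+(s/r)\delta,y)$, with equality at $s=r$. Wherever $V$ is differentiable, it follows that
$$V'(r)=\nabla_z\ell\cdot\delta/r=wr.$$
The last equality uses that either $|\delta|=r$ or $w=0$. Since $r$ has density $2r/\varepsilon^2$, we get $\mathbb E[w\mid x,y]=2(V(\varepsilon)-V(0))/\varepsilon^2$.

Let $V_K\ge V(0)$ be the maximum of the loss over the part of the $\varepsilon$-ball lying in $K$. Let $r_*$ be the largest $r\le\varepsilon$ with $V(r)\le V_K$. For $r>r_*$, every maximizer lies outside $K$. Therefore
$$V(\varepsilon)-V_K\le\int_{r_*}^\varepsilon V'(r)\,dr\le\frac{\varepsilon^2}2\,\mathbb E[w\mathbf 1_{z\notin K}\mid x,y].$$
Take expectations and divide. ∎

### A.2 Proof of Thm. 4.1

(a) Fix $u\in\mathbb R^d$. By Cauchy–Schwarz, $|\widehat{\mathbb E}_t[g(u\cdot z)]|^2\le\Gamma^2\widehat{\mathbb E}_t(u\cdot z)^2$. Since $c_t\le1$ and $W_t^Tg=w\delta+e$,
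$$|W_{t+1}u|^2\le|W_tu|^2-2\eta\,\widehat{\mathbb E}_t\big[(u\cdot(w\delta+e))(u\cdot z)\big]+\eta^2\Gamma^2\,\widehat{\mathbb E}_t(u\cdot z)^2.$$
Sum over $t<T$, use $|W_Tu|^2\ge0$, divide by $\eta T$, and apply (A.1).

(b) Multiplying both critical-point equations by $W^T$ gives $\mathbb E[w\delta z^T]=-\beta W^TW$ and $\mathbb E[w\delta]=0$. By (A.1), the first gives the claim for uncentered moments. The second gives $\mathbb E_wz=\mathbb E_wx$, so the moments may be centered. ∎

### A.3 Proof of Thm. 5.1

Put $u_l=v_l/\sqrt N$, $a_l=\|u_l\|$ and $p_l=\nabla_{h_l}\ell$. Backpropagation gives
$$p_l=p_{l+1}+Du_l(h_l)^Tp_{l+1}.$$
By the Riesz theorem, define $M_l,B_l\in\mathcal H$ through
$$\langle M_l,v\rangle=\mathbb E[p_l\cdot v(h_l)],\qquad\langle B_l,v\rangle=\mathbb E[p_{l+1}\cdot v(h_l)].$$
We must bound $\|M_0\|$. By (5.1),
$$\|B_l\|\le G,\qquad\|M_l-B_l\|\le G\kappa a_l. \tag{A.2}$$
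Let $q_l=\mathbb E[\nabla_{v_l}\ell]+\beta v_l$, so that $\sum_l\|q_l\|^2=\alpha^2$. Since $\mathbb E[\nabla_{v_l}\ell]=B_l/\sqrt N$,
$$B_l=\sqrt N\,(q_l-\beta v_l). \tag{A.3}$$

**Step 1: some layer has small $M_j$.** Bound the minimum by the root mean square, and use (A.2) and (A.3):
$$\min_{j<N}\|M_j\|\le\Big(\frac1N\sum_{j<N}\|M_j\|^2\Big)^{1/2}\le\alpha+\beta b+\frac{G\kappa b}N. \tag{A.4}$$

**Step 2: $\|M_l\|^2$ cannot drop much across layers.** Taylor expansion of $v(h_{l+1})$ around $h_l$ gives
$$\langle M_l-M_{l+1},v\rangle=C_l(v)+R_l(v),$$
where
$$C_l(v)=\mathbb E\Big[p_{l+1}\cdot\big(Du_l(h_l)v(h_l)-Dv(h_l)u_l(h_l)\big)\Big],\qquad|R_l(v)|\le\tfrac12G\kappa^2a_l^2\|v\|.$$
We have $|C_l(v)|\le2G\kappa a_l\|v\|$. Moreover, $C_l(v_l)=0$, because $v_l$ is a multiple of $u_l$ and the two terms cancel. Thus the weight decay term in (A.3) contributes nothing:
$$|C_l(B_l)|=\sqrt N\,|C_l(q_l)|\le2G\kappa\|v_l\|\|q_l\|.$$
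Together with (A.2), this yields
$$\begin{aligned}
\|M_l\|^2-\|M_{l+1}\|^2&=\|M_l-B_l\|^2-\|M_{l+1}-B_l\|^2+2\langle M_l-M_{l+1},B_l\rangle\\
&\le2G^2\kappa^2a_l^2+4G\kappa\|v_l\|\|q_l\|.
\end{aligned}$$

**Step 3: return to the input.** We have $\sum_la_l^2=b^2/N$ and $\sum_l\|v_l\|\|q_l\|\le b\alpha$. Summing over $l<j$ gives, for every $j$,
$$\|M_0\|^2\le\|M_j\|^2+\frac{2G^2\kappa^2b^2}N+4G\kappa b\alpha.$$
Choose $j$ as in (A.4), take square roots, and use $1/N+\sqrt{2/N}\le3/\sqrt N$. ∎

### A.4 Proof of Thm. 5.2

Below, $C$ denotes constants that are independent of $T$ and of the integer $J$ introduced in Step 3.

**Step 1: the gradient flow.** Let $\mathcal B=\{|\theta|\le b+1\}$. For $|\theta|\le R$ we have $\sum_la_l\le R$ and $|p_l|\le(1+\kappa a_l)|p_{l+1}|$. Hence
$$|p_l|\le\Lambda(R)e^{\kappa R}\quad\text{for all }l\text{ and all inputs}. \tag{A.5}$$
For $\theta\in\mathcal B$, the attacks therefore lie in a fixed compact set. For (P), this follows from $\delta=p_0/L$.

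Put $f(\theta;z,y)=\ell_\theta(z,y)+\frac\beta2|\theta|^2$. Its first and second derivatives in $(\theta,z)$ are bounded on these compact sets. Let $\bar g(\theta)=\mathbb E\nabla_\theta f(\theta;z,y)$, where $z$ is the attack on $\theta$. Using the same attack against $\theta'$ shows that, for some constant $\rho$,
$$F(\theta')\ge F(\theta)+\bar g(\theta)\cdot(\theta'-\theta)-\tfrac\rho2|\theta'-\theta|^2\qquad(\theta,\theta'\in\mathcal B). \tag{A.6}$$
So $F$ is Lipschitz on $\mathcal B$, and $F+\frac\rho2|\cdot|^2$ is convex there.

Write $\partial F(\theta)$ for the set of vectors that can replace $\bar g(\theta)$ in (A.6). Adding two such inequalities gives
$$(g-g')\cdot(\theta-\theta')\ge-\rho|\theta-\theta'|^2\qquad\big(g\in\partial F(\theta),\ g'\in\partial F(\theta')\big). \tag{A.7}$$

We use the following standard theorem (Brézis, 1973; Ambrosio et al., 2008). Suppose that a proper lower semicontinuous function $F$ on Euclidean space becomes convex after adding $\frac\rho2|\cdot|^2$. Then, from each $\theta_0$ in its domain, there is an absolutely continuous curve on $[0,S]$ such that $-\dot\theta(s)\in\partial F(\theta(s))$ almost everywhere and
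$$F(\theta(s))+\int_0^s|\dot\theta|^2=F(\theta_0). \tag{A.8}$$

Apply this theorem with $F=+\infty$ outside $\mathcal B$. Since $F(\theta)\ge\frac\beta2|\theta|^2$, both $\theta_0$ and the whole curve lie in $\{|\theta|\le b\}$. This set is interior to $\mathcal B$, so $|\dot\theta|\le C$. By (A.8) and Cauchy–Schwarz,
$$\frac1S\int_0^S|\dot\theta|\le\sqrt{F_0/S}=\alpha. \tag{A.9}$$

**Step 2: SGD follows the curve.** Let $d_t=\theta_t-\theta(t\eta)$ and $g_t=\nabla_\theta f(\theta_t;z_t,y_t)$. Then
$$d_{t+1}=d_t-\int_{t\eta}^{(t+1)\eta}\big(g_t+\dot\theta(s)\big)\,ds.$$
While $|d_t|\le1$, we have $\theta_t\in\mathcal B$ and $|g_t|\le C$, and the conditional mean of $g_t$ is $\bar g(\theta_t)$. On the interval of integration, $d_t=\theta_t-\theta(s)+O(\eta)$. Expanding the square and using (A.7),
$$\mathbb E\big[|d_{t+1}|^2\mid\text{past}\big]\le(1+C\eta)|d_t|^2+C\eta^2.$$
Thus $(1+C\eta)^{-t}(|d_t|^2+\eta)$, stopped when $|d_t|$ first exceeds $1$, is a nonnegative supermartingale starting at $\eta$. The maximal inequality gives
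$$\mathbb P\Big(\max_{t\le T}|d_t|>\iota\Big)\le\frac{e^{CS}\eta}{\iota^2}\qquad(0<\iota\le1). \tag{A.10}$$
So $\max_t|d_t|\to0$ in probability.

**Step 3: apply Thm. 5.1 on short windows.** Fix $J$. Put $s_j=jS/J$ and $I_j=\{t:s_j\le t\eta<s_{j+1}\}$, so that $|I_j|=T/J+O(1)$. For $t\in I_j$,
$$|\theta_t-\theta(s_j)|\le C/J+o(1), \tag{A.11}$$
where $o(1)$ is in probability as $T\to\infty$. Telescoping the SGD updates gives
$$\frac1{|I_j|}\sum_{t\in I_j}g_t=\frac JS\big(\theta(s_j)-\theta(s_{j+1})\big)+o(1).$$

Apply Thm. 5.1 to the network $\theta(s_j)$ and the empirical law of $(z_t,y_t)_{t\in I_j}$. The stem has norm at most $b$, and by (A.5) its backpropagated gradients are at most $G$. By (A.11) and the bounded second derivatives, its gradient norm satisfies
$$\alpha_j\le\frac JS\int_{s_j}^{s_{j+1}}|\dot\theta|+\frac CJ+o(1).$$
For the same reason, $w_t\delta_t=\nabla_z\ell_{\theta_t}(z_t,y_t)$ differs from $\nabla_z\ell_{\theta(s_j)}(z_t,y_t)$ by at most $C/J+o(1)$. Hence
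$$\sup_{\|v\|\le1}\Big|\frac1{|I_j|}\sum_{t\in I_j}w_t\delta_t\cdot v(z_t)\Big|\le\Delta(b,G,\alpha_j)+\frac CJ+o(1).$$

The function $\Delta$ is increasing and concave in its last argument. Averaging over $j$ and using (A.9) bounds the quantity in the theorem by $\Delta(b,G,\alpha+C/J)+C/J+o(1)$. Since $J$ is arbitrary, the result follows. ∎

### A.5 Proof of Thm. 5.3

(a) Let $(\delta,z)$ and $(\delta',z')$ be independent under the weighted law. By the reproducing property,
$$\mathcal E^2=\mathbb E[(\delta\cdot\delta')\,k_\sigma(z,z')].$$
Replacing $k_\sigma(z,z')$ by $\phi(z)\cdot\phi(z')$ changes this by at most $\zeta(\mathbb E_w|\delta|)^2$. The new expression equals $\|\mathbb E_w[\delta\,\phi(z)^T]\|_F^2$, which is at most $(\Delta/\mathbb Ew)^2$ by (5.2).

(b) Let $u$ be a unit vector. The function $z\mapsto k_\sigma(z,c)\,u\cdot(z-c)$ is $\sigma^2$ times the derivative of $k_\sigma(z,c)$ with respect to $c$ in direction $u$. That derivative has RKHS norm $1/\sigma$. So the field
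$$v(z)=k_\sigma(z,c)\,\big(u\cdot(z-c)\big)\,u$$
has norm $\sigma$. By (A.1), the quadratic form at $u$ of the symmetric matrix in (b) equals $-2\mathbb E_w[\delta\cdot v(z)]$. Its absolute value is at most $2\sigma\mathcal E$.

(c) For each $c$ we have $|\mathbb E_w[\delta\,k_\sigma(z,c)]|\le\mathcal E$. The integrand is continuous in $(x,z)$, and it is bounded because $x$ is bounded. So $\mathbb E[\delta\,k_\sigma(z,c)]=0$ for every $c$ under a weak limit.

It follows that the vector measure $A\mapsto\mathbb E[\delta\,e^{-|z|^2/2\sigma^2}\mathbf 1_{z\in A}]$ has a Laplace transform that converges and vanishes everywhere. The measure is therefore zero, which gives $\mathbb E[x\mid z]=z$. ∎

### A.6 Proof of Thm. 5.4

Choose $R>0$ with $2|\delta|\le R$. Let $\varphi(0)=\varphi'(0)=0$, and let $\varphi''$ be continuous and nonincreasing, equal to $L/2$ on $[0,R]$ and to $0$ beyond $R+1$. Then $\chi(a)=\varphi(|a|)$ is nonnegative, convex, $C^2$ and Lipschitz. Its Hessian is at most $\frac L2I$. Use the head loss $\chi(h-y)$.

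For the zero stem, the inner objective $z'\mapsto\chi(z'-y)-\frac L2|z'-x|^2$ is $\frac L2$-strongly concave. Since $z-y=2\delta$ and $\nabla\chi(2\delta)=L\delta$, its unique maximizer is $z$.

Let $H$ be the map computed by any other stem. The attacker may still choose $z$, so by convexity
$$F(\theta)\ge\mathbb E\big[\chi(H(z)-y)-\tfrac L2|\delta|^2\big]\ge F(0)+L\,\mathbb E\big[\delta\cdot(H(z)-z)\big]=F(0).$$
The last step uses $\mathbb E[\delta\mid z]=0$.

By (A.8), the gradient flow started at this global minimizer is constant. So (A.10) gives $\max_t|\theta_t|\to0$ in probability. Since $|H(z')-z'|\le|\theta|$ for all $z'$, the loss differs uniformly from that of the zero stem by at most $\mathrm{Lip}(\chi)|\theta|$. Strong concavity gives
$$\tfrac L4\,|z_t-(2x_t-y_t)|^2\le2\,\mathrm{Lip}(\chi)\,|\theta_t|.$$
The pairs $(x_t,2x_t-y_t)$ are i.i.d. with the prescribed law, so the law of large numbers finishes the proof. ∎

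### A.7 Proof of Thm. 5.5

We use three facts about a manifold of reach at least $\tau$.

1. For $x,c\in\mathcal M$, we have $|P_c(x-c)|\le|x-c|^2/2\tau$ (Federer, 1959, Thm. 4.18).
2. The nearest-point map $\pi$ is well defined and continuous at distance less than $\tau$ from $\mathcal M$ (Federer, 1959, Thm. 4.8).
3. Geodesics have curvature at most $1/\tau$ in $\mathbb R^d$ (Niyogi et al., 2008, Prop. 6.1). Following a geodesic shows that $\mathrm{dist}(c+a,\mathcal M)\le|a|^2/2\tau$ for every tangent vector $a$ at $c$.

(a) Write $\psi_c=k_\varepsilon(z,c)$. Taking the trace of Thm. 5.3(b) against $P_c$ and using fact 1,
$$\mathbb E_w\big[\psi_c|P_c(z-c)|^2\big]\le\frac{\mathbb E_w[\psi_c|x-c|^4]}{4\tau^2}+2\varepsilon d\,\mathcal E.$$
Since $|z-c|^2\ge\frac12|x-c|^2-\varepsilon^2$, we have $\psi_c|x-c|^4\le C\varepsilon^4e^{-|x-c|^2/8\varepsilon^2}$. Summing over $c$ gives
$$\mathbb E_w\sum_{c\in\mathcal C}\psi_c|P_c(z-c)|^2\le CQ\,\frac{\varepsilon^4}{\tau^2}+2\varepsilon d\,|\mathcal C|\,\mathcal E.$$

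For each $x$, some $c\in\mathcal C$ satisfies $|x-c|\le\varepsilon$. In particular $Q\ge e^{-1/8}$. For this $c$ we have $|z-c|\le2\varepsilon$ and $\psi_c\ge e^{-2}$. Fact 3 gives
$$\mathrm{dist}(z,\mathcal M)\le|P_c(z-c)|+2\varepsilon^2/\tau,$$
which proves the bound on the distance. Finally, $|\pi(z)-x|\le2\varepsilon$, so fact 1 gives $|P_x\delta|\le\mathrm{dist}(z,\mathcal M)+2\varepsilon^2/\tau$.

(b) Let $n=\mathrm{dist}(z,\mathcal M)\le\varepsilon$, and suppose that $n>s_*$. The unit vector $\nu=(z-\pi(z))/n$ is normal at $\pi(z)$, and $x-\pi(z)=n\nu-\delta$. By fact 1,
$$n-\delta\cdot\nu\le\frac{n^2-2n\,\delta\cdot\nu+\varepsilon^2}{2\tau}.$$
Rearranging and using $\varepsilon^2=2\tau s_*-s_*^2$,
$$2(\tau-n)\,\delta\cdot\nu\ge(n-s_*)(2\tau-n-s_*)\ge2(n-s_*)(\tau-n).$$
Hence $\delta\cdot\nu\ge n-s_*$.

The field $v_*(z)=(n-s_*)_+\,\nu$, set to zero where $n\le s_*$, is continuous on the compact $\varepsilon$-tube around $\mathcal M$. It satisfies $\delta\cdot v_*(z)\ge(n-s_*)_+^2$. The Gaussian RKHS is dense in the continuous functions on any compact set (Steinwart, 2001). Choose a field $v$ with $\|v\|_\sigma<\infty$ and $|v-v_*|\le\gamma/\varepsilon$ on the tube. Then
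$$\mathbb E_w(n-s_*)_+^2\le\gamma+\|v\|_\sigma\,\mathcal E.$$

For sharpness, take a circle of radius $\tau$. Let $x$ be uniform on the ends of a chord of length $2\varepsilon$, and let $z$ be its midpoint. Then $\mathcal E=0$ and $\mathrm{dist}(z,\mathcal M)=s_*$. This law occurs by Thm. 5.4. ∎

### A.8 Proof of Thm. 6.1

Put $g=\nabla\ell_0(Wz+a)$, so that $W^Tg=L\delta$. The critical-point equations are $\mathbb Eg=0$ and $\mathbb E[gz^T]=W^{-T}$. Multiplying by $W^T$ gives $\mathbb E\delta=0$ and $\mathrm{Cov}(\delta,z)=I/L$. The covariance identity now follows from (A.1).

Let $Z=\mathrm{Cov}(z)$ and $\Sigma=\mathrm{Cov}(x)$. The matrix $Z$ is invertible because $\mathrm{Cov}(\delta,z)$ is. The Schur complement of the joint covariance gives $\mathrm{Cov}(\delta)\succeq L^{-2}Z^{-1}$. Hence
$$\Phi(Z)\preceq\Sigma,\qquad\Phi(s)=s+\frac1{L^2s}-\frac2L.$$
For $s>0$, the inequality $\Phi(s)\le\lambda$ is equivalent to $s_-(\lambda)\le s\le s_+(\lambda)$.

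For a unit vector $u$ we have $u^TZ^{-1}u\ge1/(u^TZu)$. So $\Phi(u^TZu)\le u^T\Sigma u$, which gives the lower bound.

For the upper bound, let $s=\lambda_i(Z)$. If $s\le1/L$, the claim follows from $s_+\ge1/L$. Otherwise, since $\Phi$ is increasing on $[1/L,\infty)$, we have $u^T\Sigma u\ge\Phi(s)$ for all unit $u$ in the span of the top $i$ eigenvectors of $Z$. The Courant–Fischer theorem gives $\lambda_i(\Sigma)\ge\Phi(s)$, and therefore $s\le s_+(\lambda_i(\Sigma))$. ∎
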